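\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newcommand{\cost}{\mathrm{cost}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{Local Stability Has Threshold 3\\ over the Class of Polynomially Growing Clustering Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster is $\alpha$-locally perturbation resilient ($\alpha$-LPR) if it remains in the
optimal clustering whenever distances are stretched by factors between $1$ and $\alpha$.
If all clusters have this property, then $\alpha=2$ suffices to find them for every natural
center-based objective (Angelidakis et al.\ 2017). Balcan and White (2017) asked for
algorithms that find the stable clusters when the remaining data is arbitrary, and
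gave such algorithms for particular objectives.

We determine the threshold for this problem over a broad class of objectives. The task is
to choose $k$ centers from a finite set of candidates in a metric space, where each point
pays its own loss function of the distance to its center. Suppose that the losses grow at
rates between two fixed positive powers and that there are no opening costs. For every
fixed $\epsilon>0$, we give a polynomial-time algorithm that outputs a
$(3+\epsilon)$-perturbation of the input, not necessarily a metric, and an \emph{exactly
optimal} clustering for it. This clustering contains every $(3+\epsilon)$-LPR cluster.
We then construct one loss in the class for which finding the $\alpha$-LPR clusters is
NP-hard for every $\alpha<3$. For this loss the local threshold is exactly 3, although
globally 2-resilient instances are easy, so local stability is strictly harder to exploit
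than global stability. For arbitrary nondecreasing losses with opening costs, we obtain
the same algorithmic guarantee with factor 5.
\end{abstract}

\section{Introduction}

In center-based clustering, we choose $k$ centers and charge each point $u$ a loss
$g_u(r)$, where $r$ is the distance from $u$ to its center. The losses $r$ and $r^2$ give
$k$-median and $k$-means. Higher powers put more weight on the worst-served points, the
Huber loss puts less weight on them than $k$-means does, and point-dependent losses express
weights and priorities. These problems are NP-hard, and their approximability depends
heavily on the loss.

Perturbation resilience, introduced by Bilu and Linial~\cite{BL}, gives a much more uniform
picture. An instance is $\alpha$-perturbation resilient if its optimal clustering survives
any stretching of the distances by factors of at most $\alpha$. Angelidakis, Makarychev and
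Makarychev~\cite{AMM,MM16} showed that a single algorithm solves all 2-resilient instances,
whatever the losses are.

That theorem needs the entire dataset to be stable. Balcan and White~\cite{BW} pointed out
that one unstable cluster can cause the algorithm to miss all of the stable ones. They
defined \emph{local} perturbation resilience (LPR), a property of one cluster, and sought
algorithms that return every LPR cluster while keeping a worst-case guarantee. They
obtained such algorithms for $k$-median, $k$-means and $k$-center, with a stability factor
that depends on the objective, and left other objectives open. Their work raises two basic
questions. \emph{(1)} Is there one level of local stability that suffices regardless of the
loss, as there is for global stability? \emph{(2)} Can that level be 2, or does instability
in one part of the data make it harder to recognize the stable clusters elsewhere?

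\subsection{Our results and techniques}

We show that a universal level exists, and that it cannot be 2 unless $\mathrm{P}=\mathrm{NP}$.
Call a loss \emph{regular} if its growth rate lies between two positive powers at all scales
(Definition~\ref{def:regular}). Examples include $r^p$, the Huber loss, and nonnegative
combinations of these. Over the class of regular losses, the threshold is exactly 3.
As in~\cite{BW}, perturbations are not required to be metrics.

\paragraph{Factor $3+\epsilon$ for all regular losses}
In Section~\ref{sec:regular}, we give a deterministic algorithm for instances with regular
losses and no opening costs. It outputs a $(3+\epsilon)$-perturbation and an exactly optimal
clustering for that perturbation (Theorem~\ref{thm:main}). In the terminology
of~\cite{MM20}, it is $(3+\epsilon)$-\emph{certified}. The losses may differ from point to
point, and the running time is polynomial when $\epsilon$ and the growth bounds are fixed.

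The output contains every $(3+\epsilon)$-LPR cluster, and nearly contains every cluster that
satisfies the robust version of this condition. For the loss $r^p$ with a fixed integer
$p\ge1$, it is also a $(3+\epsilon)^p$-approximation. In particular, for $k$-means we get a
certified algorithm in arbitrary metrics whose factor in squared distances is arbitrarily
close to 9. We know of no earlier certified algorithm whose factor in distances stays
bounded as $p$ grows.

The proof starts from the primal-dual method of Jain and Vazirani~\cite{JV}. Its output is
optimal under a 3-perturbation, but has the wrong number of centers. The usual ways to
correct the number of centers lose at least a small amount of cost, which destroys
optimality. We first find exactly $k$ centers such that only one of them violates the
optimality conditions. We then build a perturbation under which moving away from any of these
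centers costs a fixed fraction of what the violation can save. An optimal solution of the
perturbed instance therefore keeps a near-copy of all but constantly many of our centers.
The perturbation also makes the choices of the near-copies independent, so we can compute
this optimum.

\paragraph{Factor 5 for arbitrary losses}
In Section~\ref{sec:general}, we give a polynomial-time 5-certified algorithm for arbitrary
nondecreasing losses and nonnegative opening costs (Theorem~\ref{thm:general}). This covers
truncated and threshold losses, and answers question \emph{(1)} with no growth assumption.

\paragraph{Hardness below 3}
In Section~\ref{sec:hard}, we construct one regular loss, shared by all points, for which
returning the $\alpha$-LPR clusters is NP-hard for every $\alpha<3$
(Theorem~\ref{thm:hard}). Every data point may be a center, so the algorithm
of~\cite{AMM} solves the globally 2-resilient instances of the same problem. This answers
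question \emph{(2)}. The stable clusters in the reduction are far from all other data. The
difficulty lies in deciding how many centers the unstable data will leave for them.

The lower bound is for this particular loss, and hence for the class. We do not determine the
individual thresholds of $k$-median or $k$-means. For $k$-median, our factor equals the one
in~\cite{BW}.

\subsection{Related work}

\paragraph{Perturbation resilience}
For globally resilient instances, the factor 3 of Awasthi et al.~\cite{ABS} was lowered to
$1+\sqrt2$ by Balcan and Liang~\cite{BLi}, and then to 2~\cite{AMM}. The factor 2 is optimal
for $k$-center unless $\mathrm{NP}=\mathrm{RP}$~\cite{BHW}. Building on an analysis of
Cohen-Addad and Schwiegelshohn~\cite{CAS}, Balcan and White~\cite{BW} showed that local search
returns the $(3+\epsilon)$-LPR clusters for $k$-median. They also state a factor $9+\epsilon$
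for $k$-means, by applying their argument to squared distances and invoking the Euclidean
analysis of Kanungo et al.~\cite{Kan}. Their method is to show that the output is optimal under
some perturbation, and we follow it. Makarychev and Makarychev~\cite{MM20} developed a general
theory of algorithms with this property. The standard analysis of local search in general
metrics gives a factor that grows linearly with $p$ for the $\ell_p$ objective~\cite{GT}.

\paragraph{Primal-dual algorithms}
Our dual ascent is that of~\cite{JV}, with points growing a common radius instead of a common
dual value. Archer et al.~\cite{ARS} showed that the method can open exactly $k$ centers if
one computes maximum independent sets, which takes exponential time. Ahmadian et
al.~\cite{ANSW} obtained a $(9+\epsilon)$-approximation for metric $k$-means by following a
sequence of approximate dual solutions. From them we take the idea of updating an independent
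set so that its size drops by at most one per step. Centers that the dual does not pay for
appear in the work of Cohen-Addad et al.~\cite{CGLSS}. The way we combine two independent sets
in Section~\ref{sec:general} follows Chakrabarty and Swamy~\cite{CS}.

\paragraph{Approximation algorithms}
Li and Svensson~\cite{LS} showed that constantly many extra centers can be removed from a
$k$-median algorithm at a small loss in its ratio. Recent ratios include $2+\epsilon$ for
$k$-median~\cite{CGLSS} and $(3^p+1)/2+\epsilon$ for the loss $r^p$~\cite{Byr}. Two
preprints~\cite{OAI} give $1+2/e+\epsilon$ for $k$-median, as well as an approximate recovery
algorithm for the case where a given solution has good proxies for all but a few clusters.
Our last step solves a similar recovery problem exactly, on a perturbed instance. These ratios
are better than ours, but a bound on total cost does not force a solution to contain any
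particular cluster. When the candidate centers are specified, the loss $r^p$ is hard to
approximate below $1+(3^p-1)/e$ (see~\cite{JMS,Byr}). Under the same complexity assumption, a
certified algorithm for $r^p$ therefore needs $\alpha\ge 3e^{-1/p}$.

\section{Preliminaries}\label{sec:prelim}

An instance consists of a set $S$ of $n$ points and a set $F$ of $m$ candidate centers in a
metric space with distance $d$, and an integer $1\le k\le m$. Candidates have distinct
locations. Points may share a location with each other or with a candidate. Each point $u$ has
a nondecreasing loss $g_u:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, and each candidate $i$ has an
opening cost $f_i\ge0$. Distances and opening costs are rational. On rational arguments, the
losses take rational values computable in polynomial time. We write $z_+=\max(z,0)$.

An \emph{$\alpha$-perturbation} is any function $d':S\times F\to\mathbb R_{\ge0}$ with
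$d(u,i)\le d'(u,i)\le\alpha d(u,i)$ for all $u,i$. It need not be symmetric or satisfy the
triangle inequality. For $X\subseteq F$, let $d'(u,X)=\min_{x\in X}d'(u,x)$ and
\[
\cost_{d'}(X)=\sum_{x\in X}f_x+\sum_{u\in S}g_u(d'(u,X)).
\]
An \emph{optimal clustering under $d'$} is obtained by choosing a set of $k$ candidates of
minimum $\cost_{d'}$ and assigning every point to a $d'$-nearest one.

\begin{definition}[\cite{BW}]
A set $C\subseteq S$ is an \emph{$\alpha$-LPR cluster} if it is a cluster of every optimal
clustering under every $\alpha$-perturbation. An optimal cluster $C$ is
\emph{$(\alpha,\eta)$-LPR} if every such clustering has a cluster $C'$ with
$|C\triangle C'|\le\eta n$.
\end{definition}

An instance is globally $\alpha$-resilient exactly when all its optimal clusters are
$\alpha$-LPR.

\begin{definition}[\cite{MM20}]
An algorithm is \emph{$\alpha$-certified} if on every input it returns an $\alpha$-perturbation
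$d'$ and an optimal clustering under $d'$.
\end{definition}

\begin{fact}\label{fact:cert}
The output of an $\alpha$-certified algorithm contains every $\alpha$-LPR cluster. For every
$\eta$, it contains a cluster within $\eta n$ points of each $(\alpha,\eta)$-LPR cluster. Its
cost under $d$ is at most the optimal cost under $\alpha d$.
\end{fact}

\begin{proof}
The first two claims follow from the definitions. The third holds because
$d\le d'\le\alpha d$ and the losses are nondecreasing.
\end{proof}

\begin{definition}\label{def:regular}
Let $0<\gamma\le1\le K$. A loss $g$ is \emph{$(\gamma,K)$-regular} if for all $r\ge0$ and
$1\le s\le2$,
\[
g(sr)\ge\bigl(1+\gamma(s-1)\bigr)g(r)\qquad\text{and}\qquad g(2r)\le Kg(r).
\]
\end{definition}

Every convex loss with $g(0)=0$ satisfies the first condition with $\gamma=1$. Thus $r^p$ is
$(1,2^p)$-regular for $p\ge1$, and the Huber loss is $(1,4)$-regular. Nonnegative combinations
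of $(\gamma,K)$-regular losses are $(\gamma,K)$-regular, so arbitrary point weights are allowed.

\section{Dual solutions and perturbations}\label{sec:dual}

In this section, we develop the tools that both algorithms use. The losses and opening costs
are arbitrary. Fix $\kappa\in\{3,5\}$ and let $h_u(r)=g_u(\kappa r)$.

Given a \emph{price} $\lambda\in\mathbb R$, the \emph{capacity} of candidate $i$ is
$c_i=(f_i+\lambda)_+$. Given a vector $a\in\mathbb R^S$, define
\[
\beta_{ui}=\bigl(a_u-h_u(d(u,i))\bigr)_+ .
\]
We say that $u$ \emph{contributes} to $i$ if $\beta_{ui}>0$. The vector $a$ is \emph{feasible}
if $\sum_u\beta_{ui}\le c_i$ for every $i$, and $i$ is \emph{tight} if equality holds. Two
distinct tight candidates \emph{conflict} if some point contributes to both. A set $X$ of tight
candidates
\begin{itemize}
\item is \emph{independent} if no two of its members conflict;
\item \emph{dominates} if every tight candidate is in $X$ or conflicts with a member of $X$;
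\item \emph{covers} if $g_u(d(u,X))\le a_u$ for every point $u$.
\end{itemize}

\paragraph{Dual ascent}
Let $r_0=0$, let $r_1<\dots<r_J$ be the distinct positive values of $d(u,i)$, and set
$h_u(r_{J+1})=\infty$.

\begin{algorithm}[h]
\caption{Dual ascent at price $\lambda$}\label{alg:dual}
\begin{algorithmic}[1]
\State Set $a_u=h_u(0)$ for all $u\in S$.
\State For each round $j=0,\dots,J$, and for each $u\in S$ in a fixed order, set
\[
a_u=\min\Bigl\{h_u(r_{j+1}),\ \min_{i\in F}\Bigl(h_u(d(u,i))+c_i-\sum_{v\ne u}\beta_{vi}\Bigr)\Bigr\}.
\]
\State Output the final vector $a(\lambda)$.
\end{algorithmic}
\end{algorithm}

The initial vector is feasible. Each update moves $a_u$ to the largest value, up to
$h_u(r_{j+1})$, that keeps it feasible. Hence no $a_u$ ever decreases. The \emph{level} of a
tight candidate $i$ is $t_i=r_j$, where $j$ is the first round at the end of which $i$ is tight.

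\begin{lemma}\label{lem:ascent}
The vector $a(\lambda)$ has the following properties.
\begin{enumerate}
\item If $v$ contributes to a tight candidate $i$, then every candidate to which $v$
contributes is within distance $t_i$ of $v$.
\item For every $u$, there are a tight candidate $i$ and $\rho\in\{r_0,\dots,r_J\}$ with
$d(u,i)\le\rho$, $t_i\le\rho$ and $h_u(\rho)\le a_u$.
\item Every set that dominates also covers.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, let $t_i=r_j$. Contributions to $i$ do not change after round $j$. Since
$\beta_{vi}>0$, neither does $a_v$, so $a_v\le h_v(r_{j+1})$. If $v$ contributes to $i'$, then
$h_v(d(v,i'))<h_v(r_{j+1})$, and so $d(v,i')\le r_j$.

For part 2, let $j$ be the first round in which the update leaves $a_u<h_u(r_{j+1})$, and let
$\rho=r_j$. Just before this update, $a_u=h_u(\rho)$. A candidate $i$ that attains the inner
minimum is tight just after the update, so $t_i\le\rho$. At that moment
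$h_u(d(u,i))\le a_u<h_u(r_{j+1})$, so $d(u,i)\le\rho$.

For part 3, take $i$ and $\rho$ from part 2. By part 1, the set has a member within distance
$2t_i$ of $i$, and hence within $3\rho$ of $u$. Finally, $g_u(3\rho)\le h_u(\rho)\le a_u$.
\end{proof}

\paragraph{Choosing the price}
At a low price all of $F$ is independent, and at a high price all tight candidates conflict.
Binary search finds one price at which there are both a small and a large independent set. The
proof is in Appendix~\ref{app:dual}.

\begin{lemma}\label{lem:price}
In polynomial time, we can find a rational price $\lambda\ge-\max_if_i$ and sets $A,B$ with
$|A|\le k\le|B|$ such that the following hold for $a=a(\lambda)$.
\begin{enumerate}
\item $A$ and $B$ are independent, and $A$ contains every $i$ with $f_i+\lambda<0$.
\item For every $u$, there are $x\in A$ and $\rho\ge0$ such that $h_u(\rho)\le a_u$,
$d(u,x)\le3\rho$, and every candidate that conflicts with $x$ is within distance $2\rho$ of $x$.
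In particular, $A$ covers.
\end{enumerate}
\end{lemma}

\paragraph{From dual solutions to perturbations}
Let $X$ be a set of tight candidates, and let $\sigma(u)$ be a $d$-nearest member of $X$ to $u$.
The \emph{overlap} of $X$ is
\[
\Delta=\sum_{u\in S}\ \sum_{x\in X\setminus\{\sigma(u)\}}\beta_{ux}.
\]
Since $\beta_{u\sigma(u)}=\max_{x\in X}\beta_{ux}$, an independent set has overlap 0. The next
lemma shows that $X$ is within $\Delta$ of optimal once the other distances are stretched. It
also keeps track of the slack at each point.

\begin{lemma}\label{lem:duality}
Let $X$ be a set of $k$ tight candidates that covers and contains every $i$ with
$f_i+\lambda<0$. Suppose that $d'(u,\sigma(u))=d(u,\sigma(u))$, and that
$d'(u,i)\ge\kappa d(u,i)$ for $i\ne\sigma(u)$. Let $Y$ be any set of $k$ candidates, let $y(u)$
be a $d'$-nearest member of $Y$ to $u$, and define
\[
e_u=g_u\bigl(d'(u,y(u))\bigr)+\beta_{uy(u)}-g_u\bigl(d(u,\sigma(u))\bigr)-\beta_{u\sigma(u)}.
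\]
Then $e_u\ge0$ for all $u$, and $\cost_{d'}(Y)-\cost_{d'}(X)\ge\sum_ue_u-\Delta$.
\end{lemma}

\begin{proof}
If $y(u)=\sigma(u)$, then $e_u=0$. Otherwise,
\[
g_u(d'(u,y(u)))+\beta_{uy(u)}\ge h_u(d(u,y(u)))+\beta_{uy(u)}\ge a_u .
\]
On the other hand, $g_u(d(u,\sigma(u)))+\beta_{u\sigma(u)}\le a_u$. This follows from
$g_u\le h_u$ when $\beta_{u\sigma(u)}>0$, and from the covering property when
$\beta_{u\sigma(u)}=0$. Hence $e_u\ge0$.

Feasibility gives $\sum_u\beta_{uy(u)}\le\sum_{i\in Y}c_i$, and tightness gives
$\sum_u\beta_{u\sigma(u)}=\sum_{i\in X}c_i-\Delta$. Write
$c_i=f_i+\lambda+(-f_i-\lambda)_+$. The last term vanishes outside $X$, and $|X|=|Y|$, so
\[
\sum_{i\in Y}c_i-\sum_{i\in X}c_i\le\sum_{i\in Y}f_i-\sum_{i\in X}f_i .
\]
Since $d'(u,X)=d(u,\sigma(u))$, summing the definition of $e_u$ over all $u$ finishes the proof.
\end{proof}

\section{Regular losses under local perturbation resilience}\label{sec:regular}

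In this section, we prove our main theorem.

\begin{theorem}\label{thm:main}
Fix $\gamma$, $K$ and a rational $0<\epsilon\le1$. For instances with $(\gamma,K)$-regular
losses and no opening costs, Algorithm~\ref{alg:main} is $(3+\epsilon)$-certified and runs in
polynomial time. In particular, its output contains every $(3+\epsilon)$-LPR cluster.
\end{theorem}

The running time is $m^{O(q)}$ times a polynomial in the input size, where
\[
\delta=\frac{\gamma\epsilon}{12}\,K^{-\lceil\log_2(195/\epsilon)\rceil},
\qquad q=\lfloor 2+1/\delta\rfloor .
\]
We assume $k\ge2$, since for $k=1$ we can try every center. Set $\kappa=3$, and take
$\lambda,a,A,B$ from Lemma~\ref{lem:price}. As there are no opening costs, $\lambda\ge0$ and
every capacity equals $\lambda$.

\paragraph{Proof idea for Theorem~\ref{thm:main}}
An independent set of size $k$ that covers would be optimal by Lemma~\ref{lem:duality}, but
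there may be no such set. We find a covering set $X$ of size $k$ with overlap at most $\lambda$.
An optimal solution $Y$ of the perturbed instance then has total slack $\sum_ue_u\le\lambda$.
Each center $x\in X$ receives contributions of total $\lambda$. If $Y$ has no center very close
to $x$, regularity turns a $\delta$ fraction of these contributions into slack, apart from those
involved in the overlap. So this happens for only about $1/\delta$ centers, which we can guess.

\paragraph{Finding $k$ centers with small overlap}

\begin{lemma}\label{lem:one}
In polynomial time, we can find a set $X$ of exactly $k$ tight candidates and $x_0\in X$ such
that $X$ covers and $X\setminus\{x_0\}$ is independent.
\end{lemma}

\begin{proof}
We proceed in phases. Each phase starts with a maximal independent set $I$ of size at least $k$.
For the first phase, extend $B$ to a maximal independent set. If $A\subseteq I$, output any
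$k$-element subset of $I$ that contains $A$, with $x_0$ arbitrary. This set is independent, and
it covers because $A$ does.

Otherwise, pick $x_0\in A\setminus I$ and set $X=I\cup\{x_0\}$, so that $|X|>k$. While some
member of $X$ conflicts with $x_0$, perform the following step.
\begin{quote}
Remove one such member from $X$. Then, as long as some tight candidate outside $X$ conflicts
with no member of $X$, add it to $X$.
\end{quote}
After every step, $X$ dominates and $X\setminus\{x_0\}$ is independent. If $|X|=k$ after some
step, we output $X$, which covers by Lemma~\ref{lem:ascent}.

A step reduces the number of members that conflict with $x_0$, so a phase has at most $m$ steps.
A step also reduces $|X|$ by at most one. Hence, if the phase ends without an output, $X$ is a
maximal independent set of size greater than $k$, and we start the next phase with it. No member
of $A$ was removed, since $A$ is independent and contains $x_0$. Thus $|I\cap A|$ increases in
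every phase, and there are at most $|A|+1$ phases.
\end{proof}

Fix this $X$, and let $\sigma(u)$ be a $d$-nearest member of $X$ to $u$. Define
\[
D_u=d(u,X\setminus\{\sigma(u)\}),\qquad
\mu_u=(a_u-h_u(D_u))_+,\qquad
\pi_u=\beta_{u\sigma(u)}-\mu_u .
\]
Here $\mu_u$ is the second largest of the numbers $\beta_{ux}$, $x\in X$. At most one of these
numbers with $x\ne x_0$ is positive. So at most two are positive in all, and
$\mu_u\le\beta_{ux_0}$. Also, $\beta_{u\sigma(u)}\le a_u$ and $\mu_u\ge a_u-h_u(D_u)$. Therefore
\begin{equation}\label{eq:overlap}
\Delta=\sum_u\mu_u\le\lambda
\qquad\text{and}\qquad
0\le\pi_u\le g_u(3D_u).
\end{equation}

\paragraph{The perturbation}
For $x\in X$, let $s_x=d(x,X\setminus\{x\})>0$, and define the \emph{group} of $x$ by
\[
\Gamma(x)=\{y\in F: d(x,y)\le\epsilon s_x/32\}.
\]
The groups are disjoint, because a common member of $\Gamma(x)$ and $\Gamma(x')$ would give
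$d(x,x')\le\epsilon\, d(x,x')/16$. Define
\begin{equation}\label{eq:pert}
d'(u,y)=
\begin{cases}
d(u,y) & \text{if } y=\sigma(u),\\
(3+\epsilon/2)\,d(u,x) & \text{if } y\in\Gamma(x)\text{ for some }x\in X\setminus\{\sigma(u)\},\\
(3+\epsilon/2)\,d(u,y) & \text{otherwise.}
\end{cases}
\end{equation}
Under $d'$, a point is equally far from all members of a group, unless it is the group of its own
center.

\begin{lemma}\label{lem:valid}
For $y\ne\sigma(u)$, we have $(3+\epsilon/4)\,d(u,y)\le d'(u,y)\le(3+\epsilon)\,d(u,y)$.
In particular, $d'$ is a $(3+\epsilon)$-perturbation, and Lemma~\ref{lem:duality} applies to it.
\end{lemma}

\begin{proof}
Only the second case of~\eqref{eq:pert} needs an argument. There,
$s_x\le d(x,\sigma(u))\le2d(u,x)$, so $|d(u,y)-d(u,x)|\le\epsilon\, d(u,x)/16$. For
$0<\epsilon\le1$, we have
\[
(3+\epsilon/4)(1+\epsilon/16)\le3+\epsilon/2\le(3+\epsilon)(1-\epsilon/16),
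\]
which gives both bounds.
\end{proof}

We say that $Y$ \emph{misses} $x\in X$ if $Y\cap\Gamma(x)=\emptyset$. The next lemma is the only
place where regularity is used.

\begin{lemma}\label{lem:miss}
Some optimal set of $k$ centers under $d'$ misses at most $q$ members of $X$.
\end{lemma}

\begin{proof}
If $\lambda=0$, then $\Delta=0$, and $X$ itself is optimal by Lemma~\ref{lem:duality}. Assume
$\lambda>0$. Let $Y$ be any optimal set under $d'$, and let $T\subseteq X$ be the set of centers
that it misses. Lemma~\ref{lem:duality} and~\eqref{eq:overlap} give
\begin{equation}\label{eq:slack}
\sum_ue_u\le\lambda .
\end{equation}

We claim that $e_u\ge\delta\pi_u$ whenever $\sigma(u)\in T$. Since $e_u\ge0$, we may assume
$\pi_u>0$. Write $x=\sigma(u)$, $y=y(u)$ and $R=\max\{d(u,x),d(u,y)\}$. We have
$\beta_{ux}=a_u-g_u(3d(u,x))$ and $\beta_{uy}\ge a_u-g_u(3d(u,y))$. As $y\ne x$,
Lemma~\ref{lem:valid} and the first regularity condition give
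\begin{align*}
e_u&\ge\Bigl[g_u\bigl((3+\epsilon/4)d(u,y)\bigr)-g_u\bigl(3d(u,y)\bigr)\Bigr]
      +\Bigl[g_u\bigl(3d(u,x)\bigr)-g_u\bigl(d(u,x)\bigr)\Bigr]\\
   &\ge\frac{\gamma\epsilon}{12}\,g_u\bigl(3d(u,y)\bigr)+\gamma\,g_u\bigl(d(u,x)\bigr)
    \ \ge\ \frac{\gamma\epsilon}{12}\,g_u(R).
\end{align*}
Because $y\notin\Gamma(x)$, we have $\epsilon s_x/32<d(x,y)\le2R$. Hence
$D_u\le d(u,x)+s_x\le65R/\epsilon$. By~\eqref{eq:overlap} and the second regularity condition,
\[
\pi_u\le g_u(195R/\epsilon)\le K^{\lceil\log_2(195/\epsilon)\rceil}g_u(R).
\]
The last two displays prove the claim.

Now we add up the contributions to $T$. A point $u$ contributes at most
$\beta_{u\sigma(u)}+\mu_u=\pi_u+2\mu_u$ to the members of $T$ if $\sigma(u)\in T$, and at most
$\mu_u$ otherwise. Every member of $T$ is tight. By the claim, \eqref{eq:overlap}
and~\eqref{eq:slack},
\[
\lambda|T|=\sum_u\sum_{x\in T}\beta_{ux}
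\le\sum_{u:\,\sigma(u)\in T}\pi_u+2\sum_u\mu_u
\le\frac{\lambda}{\delta}+2\lambda .
\]
Dividing by $\lambda$ gives $|T|\le q$.
\end{proof}

\begin{algorithm}[h]
\caption{Certified clustering for regular losses}\label{alg:main}
\begin{algorithmic}[1]
\State Compute $X$ by Lemmas~\ref{lem:price} and~\ref{lem:one}, and define $d'$
by~\eqref{eq:pert}.
\For{all $T\subseteq X$ and $Z\subseteq F$ with $|T|=|Z|\le q$}
\State For each $x\in X\setminus T$, choose $y_x\in\Gamma(x)$ to minimize
\[
\sum_{u:\,\sigma(u)=x}g_u\Bigl(d'\bigl(u,\ \{y_x\}\cup Z\cup(X\setminus(T\cup\{x\}))\bigr)\Bigr).
\]
\State Let $Y_{T,Z}=Z\cup\{y_x:x\in X\setminus T\}$, padded arbitrarily to size $k$ if necessary.
\EndFor
\State Output $d'$ and the clustering under $d'$ given by the set $Y_{T,Z}$ of least
$\cost_{d'}$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $T$ and $Z$, and consider all sets $Z\cup\{y_x:x\in X\setminus T\}$ with $y_x\in\Gamma(x)$.
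By~\eqref{eq:pert}, $d'(u,y_x)=d'(u,x)$ whenever $x\ne\sigma(u)$. So the loss of $u$ depends only
on $y_{\sigma(u)}$, and on none of the choices if $\sigma(u)\in T$. Line 3 therefore finds a
cheapest set of this form. Padding does not increase the cost, since there are no opening costs.

Let $Y$ be the optimal set from Lemma~\ref{lem:miss}, and let $T$ be the set of centers that it
misses. Select one member of $Y\cap\Gamma(x)$ for each $x\in X\setminus T$, and let $Z$ be the
rest of $Y$. The groups are disjoint, so $|Z|=|T|\le q$. The algorithm considers this pair, and
$\cost_{d'}(Y_{T,Z})\le\cost_{d'}(Y)$. Its output is thus optimal under $d'$, which is a
$(3+\epsilon)$-perturbation by Lemma~\ref{lem:valid}. There are at most $(m+1)^{2q}$ pairs
$(T,Z)$, and each takes polynomial time. The statement about LPR clusters follows from
Fact~\ref{fact:cert}.
\end{proof}

\section{Arbitrary losses and opening costs}\label{sec:general}

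With a larger factor, we can avoid overlap entirely, and then no growth assumption is needed.

\begin{theorem}\label{thm:general}
There is a polynomial-time 5-certified algorithm for instances with arbitrary nondecreasing
losses and nonnegative opening costs. In particular, its output contains every 5-LPR cluster.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:price} with $\kappa=5$. Let $B'$ consist of $B$ and all members of $A$ that
conflict with no member of $B$. Then $B'$ is independent. For $x\in A$, let $\phi(x)=x$ if
$x\in B'$, and otherwise let $\phi(x)$ be a member of $B$ that conflicts with $x$. Since
$|\phi(A)|\le k\le|B'|$, we can choose a set $X$ of size $k$ with
$\phi(A)\subseteq X\subseteq B'$.

Given $u$, take $x$ and $\rho$ from part 2 of Lemma~\ref{lem:price}. Then
$d(u,\phi(x))\le5\rho$ and $g_u(5\rho)=h_u(\rho)\le a_u$, so $X$ covers. A candidate $i$ with
$f_i+\lambda<0$ belongs to $A$. It has capacity 0, so it has no conflicts, and
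$i=\phi(i)\in X$. Finally, $X$ is independent, so its overlap is 0.

Set $d'(u,\sigma(u))=d(u,\sigma(u))$, and multiply all other distances by 5. By
Lemma~\ref{lem:duality}, $X$ is optimal under $d'$.
\end{proof}

\section{Hardness under local perturbation resilience}\label{sec:hard}

In this section, we show that the factor in Theorem~\ref{thm:main} cannot be lowered below 3.

\begin{theorem}\label{thm:hard}
There is a fixed regular loss $g$ such that for every $1\le\alpha<3$, it is NP-hard to output a
partition of $S$ that contains every $\alpha$-LPR cluster. This holds when all points have loss
$g$, there are no opening costs, and $F$ is the set of locations of the points.
\end{theorem}

For comparison, if the candidates are the data points, then globally 2-resilient instances with
nondecreasing losses can be solved in polynomial time (\cite{AMM}; \cite[Theorem~1.2]{MM16}).
This applies to $g$, after merging coincident points into weighted points.

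\paragraph{Proof idea for Theorem~\ref{thm:hard}}
The loss is nearly flat at positive distances, except for a small jump at distance 3. One block
of the instance encodes a graph. Under any $\alpha$-perturbation, an optimal solution places in
this block about as many centers as there are vertices in a minimum vertex cover. The remaining
centers split far-away pairs of locations, in order of weight. The pair of middle weight is then
always split or never split, depending on the graph.

We use the following gap form of the APX-hardness of vertex cover~\cite{AK,CC}. There is a
constant $\omega>0$ for which the following task is NP-hard. Given a graph with $N$ vertices and
maximum degree 3, and an integer $\nu_0$, decide whether the size $\nu$ of its minimum vertex
cover satisfies $\nu\le\nu_0-\omega N$ or $\nu\ge\nu_0+\omega N$. We may assume that the graph
has an edge and that $1\le\nu_0\le N$.

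\paragraph{The loss}
Fix the constants
\[
M=\lceil8/\omega\rceil+2,\qquad \theta=\frac1{4M},\qquad \tau=\frac1{500M^2},\qquad
\xi=(1+\tau)^4-1\le15\tau<\frac1{32M^2}.
\]
Let $g_0(0)=0$ and $g_0(2^j)=(1+\tau)^j$ for $j\in\mathbb Z$, and interpolate linearly between
consecutive powers of 2. Define $g(r)=g_0(r)$ for $r<3$, and $g(r)=(1+\theta)g_0(r)$ for $r\ge3$.

We have $g_0(2r)=(1+\tau)g_0(r)$, so $g(2r)\le4g(r)$. If $2^j\le r<2^{j+1}$, then the slope of
$g_0$ on $[r,2r]$ is at least $\tau(1+\tau)^{j+1}/2^{j+1}\ge\tau g_0(r)/(2r)$. Hence $g$ is
$(\tau/2,4)$-regular. We will also use the bounds
\begin{equation}\label{eq:g}
1\le g\le1+\xi\ \text{ on }[1,3),\qquad
1+\theta\le g\le1+\xi+2\theta\ \text{ on }[3,9].
\end{equation}

\paragraph{The instance}
The locations are divided into blocks.
\begin{itemize}
\item The \emph{graph block} has one location for each vertex, holding $2M$ points. It has $8M^2$
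locations for each edge, each holding one point. Join every edge location to the locations of the
two endpoints of its edge. The distance within the block is the shortest-path distance in the
resulting unweighted graph, truncated at 3.
\item There are $2N+1$ \emph{pair blocks}. Each has two locations at distance 1, with $w$ points
at each location. We take $w=3M+1$ for $N$ of the pairs, $w=3M-1$ for another $N$, and $w=3M$ for
the remaining \emph{middle pair}.
\end{itemize}
The graph has at most $3N/2$ edges, so $n\le2MN+12M^2N+6M(2N+1)\le32M^2N$. In particular,
$\xi n\le N$. Locations in different blocks are at distance $L$, the least power of 2 with
$L\ge16$ and $g(L)>2n$. This defines a metric, and $L$ has $O(\log n)$ bits. Set $k=3N+1+\nu_0$.

A pair is \emph{split} if both of its locations are centers.

\begin{lemma}\label{lem:count}
Let $\alpha<3$, and consider an optimal clustering under an $\alpha$-perturbation $d'$. Then every
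point is assigned to a center in its own block. If $t$ is the number of centers in the graph
block, then the middle pair is split if and only if $t<\nu_0$. Moreover, $|t-\nu|<\omega N$.
\end{lemma}

\begin{proof}
Within a block, the nonzero values of $d'$ lie in $[1,9)$. By~\eqref{eq:g}, a solution with a
center in every block costs at most $2n$. Such solutions exist, and every other solution costs
at least $g(L)>2n$. So the optimum has a center in every block. Since $L>9$, points are assigned
within their blocks.

It follows that exactly $N+\nu_0-t$ pairs are split, and $N+1-\nu_0+t$ are not. A split pair
costs 0, and an unsplit pair costs between $w$ and $(1+\xi)w<w+1$. If a pair were split while a
heavier pair was not, moving one center would reduce the cost. Thus the middle pair is split
exactly when more than $N$ pairs are split, that is, when $t<\nu_0$.

It remains to estimate $t$. Let $n_G$ be the number of points in the graph block, and let
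$P=n_G+3M(N+1-\nu_0)$. Suppose that the optimum has $t_V$ centers at vertex locations and $t_E$
centers at edge locations, so $t=t_V+t_E$. Call an edge $e$ \emph{exposed} if there is no center at
an endpoint of $e$, at a location of $e$, or at a location of an edge that shares an endpoint
with $e$. Let $z$ be the number of exposed edges. Every point that is not located at a center
pays at least 1. The points of an exposed edge are at distance at least 3 from all centers, so
together they pay at least $8M^2\theta=2M$ more. There are at most $3N$ pairs, so the optimal
cost is at least
\[
n_G-2Mt_V-t_E+2Mz+(3M-1)(N+1-\nu_0+t)\ \ge\ P+Mt_V+(3M-1)t_E+2Mz-3N .
\]

For an upper bound, place $\nu$ centers at a minimum vertex cover, place one center in every
pair, and split any $N+\nu_0-\nu$ pairs. This number lies between 0 and $2N+1$, and the solution
has $k$ centers. Every edge point is at $d'$-distance less than 3 from a center. Only the $2MN$
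vertex points can be at $d'$-distance 3 or more from their centers. By~\eqref{eq:g}, the cost is
at most
\[
n_G-2M\nu+(3M+1)(N+1-\nu_0+\nu)+\xi n+4\theta MN\ \le\ P+M\nu+5N .
\]
Comparing the two bounds gives
\begin{equation}\label{eq:vc}
Mt_V+(3M-1)t_E+2Mz\le M\nu+8N .
\end{equation}
In particular, $t\le\nu+8N/M$.

Now take the $t_V$ vertices that are centers, both endpoints of every edge that has a center, and
one endpoint of every exposed edge. These vertices form a vertex cover, so $t_V+2t_E+z\ge\nu$.
The left side of~\eqref{eq:vc} is therefore at least $M\nu+(M-1)(t_E+z)$. Hence
$t_E+z\le8N/(M-1)$, and
\[
t\ge\nu-(t_E+z)\ge\nu-\frac{8N}{M-1}.
\]
Since $8/(M-1)<\omega$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
If $\nu\le\nu_0-\omega N$, then Lemma~\ref{lem:count} gives $t<\nu_0$ for every optimal clustering
under every $\alpha$-perturbation. So the points at each location of the middle pair form an
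$\alpha$-LPR cluster. If $\nu\ge\nu_0+\omega N$, then always $t>\nu_0$, and the entire middle pair
is one $\alpha$-LPR cluster. A partition that contains all $\alpha$-LPR clusters therefore has the
middle pair as one of its parts exactly in the second case.
\end{proof}

A cluster that is stable under all $\alpha$-perturbations is also stable under those that are
metrics. So Theorem~\ref{thm:hard} holds for metric local perturbation resilience as well.

\section{Conclusion}

Over the class of regular losses without opening costs, the $\alpha$-LPR clusters can be found in
polynomial time for every fixed $\alpha>3$, and finding them is NP-hard for every $\alpha<3$.
Balcan and White observed that the known general-purpose algorithms for globally resilient
instances fail under local stability. Our lower bound shows that, for $2\le\alpha<3$, every
polynomial-time algorithm of the same generality must fail, unless $\mathrm{P}=\mathrm{NP}$.

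Several questions remain. We have not settled the endpoint $\alpha=3$. For arbitrary losses with
opening costs, we have only placed the threshold between 3 and 5. We also do not know whether
factor $3+\epsilon$ suffices for all regular losses when clusters are assumed to be stable only
under metric perturbations.

\appendix

\section{Proofs from Section~\ref{sec:dual}}\label{app:dual}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
For a price $\lambda$, let $G(\lambda)$ be the maximal independent set for $a(\lambda)$ obtained
greedily, by scanning the tight candidates in nondecreasing order of level and breaking ties by
index. This set has two properties.
\begin{enumerate}
\item[(a)] It contains every $i$ with $f_i+\lambda<0$. Indeed, such a candidate is tight and has
no conflicts.
\item[(b)] For every $u$, there are $x\in G(\lambda)$ and $\rho\in\{r_0,\dots,r_J\}$ with
$h_u(\rho)\le a_u(\lambda)$, $t_x\le\rho$ and $d(u,x)\le3\rho$. To see this, take $i$ and $\rho$
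from part 2 of Lemma~\ref{lem:ascent}. If $i\in G(\lambda)$, let $x=i$. Otherwise $i$ conflicts
with some $x\in G(\lambda)$ with $t_x\le t_i$, and $d(i,x)\le2\rho$ by part 1 of that lemma.
\end{enumerate}
By part 1 of Lemma~\ref{lem:ascent}, every candidate that conflicts with $x$ is within distance
$2t_x$ of it. So if we ever find a price with $|G(\lambda)|=k$, we can return
$A=B=G(\lambda)$. Assume that this does not happen.

\emph{The initial interval.}
At $\lambda_1=-\max_if_i$ all capacities are 0, so $G(\lambda_1)=F$. Now let
$\lambda_2=1+\sum_uh_u(r_J)$. At the start of the last round, $a_v\le h_v(r_J)$ for all $v$. The
first point $u$ updated in this round therefore gets
$a_u\ge\lambda_2-\sum_{v\ne u}h_v(r_J)>h_u(r_J)$. It contributes to every candidate, so
$|G(\lambda_2)|=1$. Bisection maintains an interval $[\lambda_1,\lambda_2]$ with
$|G(\lambda_1)|>k>|G(\lambda_2)|$.

\emph{Finding the exact price.}
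Multiply all losses and opening costs by a common denominator before starting, so that the numbers
$h_u(r_j)$ and $f_i$ are integers. Computing $a(\lambda)$, the levels and $G(\lambda)$ from these
integers and $\lambda$ takes at most $U$ additions, subtractions and comparisons, where $U$ is
polynomial in $n$ and $m$. Given the outcomes of the earlier comparisons, each comparison tests
the sign of an affine function of $\lambda$ with integer coefficients. The slope of this function
is at most $Q=2^{U+1}$ in absolute value.

Call a number \emph{critical} if it is a fraction with denominator at most $Q$. On an interval
with no critical number, each of these affine functions has constant sign or is identically zero.
By induction on the steps of the computation, $G$ and the levels are constant on such an interval.
Distinct critical numbers differ by at least $1/Q^2$. After polynomially many bisections, we have
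$\lambda_2-\lambda_1<1/Q^2$. Since $G(\lambda_1)\ne G(\lambda_2)$, the interval then contains
exactly one critical number $\lambda$. It can be found in polynomial time by continued
fractions~\cite[Section~5.1]{GLS}. We return $\lambda$, $A=G(\lambda_2)$ and $B=G(\lambda_1)$.

\emph{Passing to the limit.}
Algorithm~\ref{alg:dual} is a fixed composition of sums, differences, minima and maxima. Hence
$a$ and all contributions are continuous functions of the price. There is a sequence of prices
$\lambda'\to\lambda$ with $G(\lambda')=A$. If $\lambda=\lambda_2$, take the constant sequence, and
otherwise take a sequence in $(\lambda,\lambda_2]$. By continuity, the members of $A$ are tight at
$\lambda$. A contribution that is positive at $\lambda$ is positive at all nearby prices, so $A$
is independent at $\lambda$. The same argument applies to $B$. If $f_i+\lambda<0$, then eventually
$f_i+\lambda'<0$, so $i\in A$ by (a). This proves part 1.

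For part 2, fix $u$. There are finitely many pairs $(x,\rho)$, so one pair satisfies (b) along a
subsequence. For this pair, $d(u,x)\le3\rho$, and $h_u(\rho)\le a_u(\lambda)$ by continuity.
Suppose that $i$ conflicts with $x$ at $\lambda$, and let $v$ contribute to both. Then $v$
contributes to both at a sufficiently late price $\lambda'$ of the subsequence. At that price $x$
is tight and $t_x\le\rho$. Part 1 of Lemma~\ref{lem:ascent} gives
$d(x,i)\le d(x,v)+d(v,i)\le2\rho$.
\end{proof}

\end{document}
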